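\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Longest rows and the RIP]{Longest Rows and the Restricted Isometry Property of Heavy-Tailed Block Diagonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the restricted isometry constant of order $s$ of a matrix with $D$ columns from below, in every orthonormal basis, in terms of its $\log(eD/s)$ longest rows. For block diagonal matrices with independent standardized entries whose tails are $O(t^{-p})$, $p>2$, we show that the resulting necessary condition is also sufficient, up to constants, in every basis with entries $O(D^{-1/2})$. Here the distortion and the failure probability are fixed, the blocks have polynomial width, and their height lies between a power of $\log D$ and a power of $D$. In this range, for tails of exact order $t^{-p}$, the threshold for the height of each of the $L$ blocks has order $\log(eD/s)\,(s/L+s^{p/(p-2)}/D)$.
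\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing seeks to recover a vector of $\mathbb C^D$ that has at most $s$ nonzero coefficients in an orthonormal basis $\Psi$ from far fewer than $D$ linear measurements. The usual certificate is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}, which asks the measurement matrix to nearly preserve the length of all such vectors. A dense Gaussian matrix achieves this with order $s\log(eD/s)$ rows.

If the data are acquired by $L$ sensors, each of which sees $d=D/L$ coordinates and takes $m$ measurements, then the measurement matrix $B$ is block diagonal. Using the bound of Krahmer et al.\ \cite{KMR} for chaos processes, Eftekhari et al.\ \cite{EYRW} proved the RIP for sub-Gaussian blocks when $m\gtrsim s\mu^2\log^2s\log^2D$, where $\mu\le1$ measures the coherence of $\Psi$. Koep et al.\ \cite{KBM} treated vectors supported on $s$ out of $G$ groups of size at most $g$. Chen, Dai and Ding \cite{CDD} allowed the larger class of $\varphi$-sub-Gaussian entries. At fixed distortion and failure probability, their condition is
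\begin{equation}\label{eq:CDD}
m\gtrsim s^2\mu^2\log^2D\,\big(\log^2G+g^2\log^2(s/\mu)\big).
\end{equation}
Dai et al.\ \cite{DDW} later obtained recovery guarantees for subexponential blocks through an $\ell_1/\ell_2$ substitute for the RIP. All these results assume an exponential moment. The work \cite{CDD} thus raises two questions. How heavy can the tails be? Do heavy tails ever force $m$ to grow faster than linearly in $s$?

For dense matrices in the standard basis, tails are known to matter. Exponential entries already cost an additional logarithm \cite{ALPT}, and polynomial tails cost a power of the dimension \cite{GLPT}. Without sparsity there is a simple description. Seginer \cite{Seg} showed that the expected norm of a centered i.i.d.\ matrix is determined by its longest row and column, and Tikhomirov \cite{Tik} controlled sample covariance matrices by the longest row under $p>2$ moments.

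In this work we give such a description for the RIP. Consider ordinary sparsity, put $k=\lceil\log(eD/s)\rceil$, and let $\Lambda_k$ be the sum of the $k$ largest squared row lengths of $B$. We show that, for every $B$ and every $\Psi$, the RIP of $m^{-1/2}B\Psi$ requires
\begin{equation}\label{eq:criterion}
m\gtrsim \frac sD\,\Lambda_k .
\end{equation}
We then prove that \eqref{eq:criterion} is also sufficient in every flat basis, meaning one with entries $O(D^{-1/2})$, such as the Fourier, Hadamard and cosine bases. For this we assume independent standardized entries with tails $O(t^{-p})$ for some $p>2$, together with $d\ge D^\varepsilon$ and $(\log D)^{3+4/(p-2)}\le m\le D^{1/\varepsilon}$. The constants depend on the distortion and the failure probability, and we do not optimize this dependence.

Within this range, both questions are answered. If the tails have exact order $t^{-p}$, the threshold for the total number of rows in a flat basis is
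\[
mL\asymp\Big(s+\frac{s^{p/(p-2)}}{d}\Big)\log\frac{eD}{s}.
\]
So the Gaussian rate persists exactly when $s\lesssim d^{(p-2)/2}$. Quadratic growth in $s$, as in \eqref{eq:CDD}, is the true behaviour for $p=4$ and $s\ge d$. For $\varphi$-sub-Gaussian entries, in contrast, \eqref{eq:CDD} improves to $m\gtrsim s\mu^2\log(eG/s)$ in every basis with $\mu<1$. To our knowledge the threshold is new even for $L=1$, where it shows that four moments give the Gaussian rate in the Fourier basis. For groups of equal size $g>1$, our upper and lower thresholds differ by a factor of order $\log(eG/s)$.

Up to powers of $\log D$, sufficiency can be approached by truncation and the estimates for bounded rows in \cite{RV} and \cite[Theorem 5.71]{Ver}. Such general estimates must lose a logarithm \cite{BLLMR}. We obtain the exact order from two uniform inequalities, which we prove with entropy in place of covering numbers.

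\subsection{Organization of the paper}
Section 2 fixes the model and collects standard tools. Section 3 begins with the lower bound, continues with the two uniform inequalities and the matching upper bound, and derives the thresholds. It ends with examples showing that neither $p>2$ nor $d\ge D^\varepsilon$ can be omitted.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\|A\|_T=\sup_{x\in T}\|Ax\|$.

Let $\cS_1,\dots,\cS_G$ be a partition of $\{1,\dots,D\}$ into groups of size at most $g$, and let $x_{\cS_i}$ be the restriction of $x$ to $\cS_i$. Ordinary sparsity is the case $g=1$. For $1\le s\le G$, let $\Omega$ be the set of unit vectors of $\mathbb C^D$ supported on at most $s$ groups, and put
\[
k=\lceil\log(eG/s)\rceil .
\]

Let $D=dL$ and $B=\operatorname{diag}(\Phi_1,\dots,\Phi_L)$ with $\Phi_l\in\mathbb R^{m\times d}$. By the entries of $B$ we mean the $mD$ entries of its blocks. The $l$-th block of a vector $z$ is $z_l$. We denote by $\Lambda_h$ the sum of the $h$ largest squared row lengths of $B$ (adding zero rows if needed), and by $S_h$ the sum of its $h$ largest squared entries. For a deterministic unitary matrix $\Psi$ with rows $\psi_j$, set
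\[
\delta_s=\sup_{x\in\Omega}\Big|\frac1m\|B\Psi x\|^2-1\Big|,\qquad
\nu=\max_{i,j}\|(\psi_j)_{\cS_i}\| .
\]
The coherence in \cite{KBM,CDD} is $\mu=\min\{\sqrt d\,\nu,1\}$. We call $\Psi$ \emph{$\beta$-flat} if its entries have modulus at most $\beta/\sqrt D$. In that case $\nu^2\le\beta^2g/D$.

\subsection{Heavy-tailed variables}
Fix $p>2$, $\kappa\ge1$ and $0<\varepsilon<1$. Our assumptions are the following.
\begin{itemize}
\item[(A)] The entries $\xi$ of $B$ are independent, have mean $0$ and variance $1$, and satisfy $\Pb\{|\xi|>t\}\le\kappa t^{-p}$ for all $t>0$.
\item[(B)] $d\ge D^{\varepsilon}$ and $(\log D)^{3+4/(p-2)}\le m\le D^{1/\varepsilon}$.
\end{itemize}
Unless stated otherwise, constants in $\lesssim$ may depend on $p,\kappa,\varepsilon$, and $o(\cdot)$ refers to $D\to\infty$. Integrating the tail gives
\begin{equation}\label{eq:tail}
\E|\xi|\one_{\{|\xi|>t\}}\lesssim t^{1-p},\qquad \E\xi^2\one_{\{|\xi|>t\}}\lesssim t^{2-p}.
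\end{equation}

We will often meet a sum $W$ of independent $[0,1]$-valued variables with $\E W\le\omega$. It satisfies $\operatorname{Var}W\le\E W$ and, for $\lambda>0$,
\begin{equation}\label{eq:sums}
\E e^{\lambda W}\le e^{\omega(e^\lambda-1)},\qquad \Pb\{W<\E W/2\}\le 4/\E W.
\end{equation}
Taking $\lambda=1$, any $n$ such sums satisfy
\begin{equation}\label{eq:max}
\E\max_{i\le n}W_i\le2\omega+\log n .
\end{equation}

\begin{mylem}\label{lem:rows}
Under {\rm(A)} and {\rm(B)}, with probability $1-o(1)$ we have $\|B\|_F^2\ge mD/2$ and $\Lambda_h\ge\max\{hd/2,S_h\}$ for all $h\le k$.
\end{mylem}

\begin{proof}
By \eqref{eq:tail}, there is a constant $t$ with $\E\xi^2\one_{\{|\xi|\le t\}}\ge3/4$ for every entry. Chebyshev's inequality for these truncated squares gives the first claim. For large $D$ we have $k\le mL$, so $\Lambda_h\ge h\|B\|_F^2/(mL)\ge hd/2$. Finally, $h$ entries lie in at most $h$ rows.
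\end{proof}

\subsection{Entropy and transportation}
We write $\Ent$, $\Inf$ and $\KL$ for entropy, mutual information and relative entropy. Besides the chain rule and data processing, we use three standard facts (see \cite{PW}).
\begin{itemize}
\item[(E1)] A random word over an alphabet of size $n$ has entropy at most $(1+\E\,\mathrm{length})\log(n+1)$.
\item[(E2)] $\Inf(X;Y)\le\E\,\KL(\mathrm{law}(Y\mid X)\,\|\,\pi)$ for every fixed law $\pi$.
\item[(E3)] If $\E e^{f(X,y)}\le1$ for every fixed $y$, then $\E f(X,Y)\le\Inf(X;Y)$.
\end{itemize}

\begin{mylem}[Talagrand \cite{Tal}]\label{lem:T2}
Let $X\in\mathbb R^n$ have relative entropy $\Delta<\infty$ with respect to the standard Gaussian law. The increasing triangular map $F$ for which $F(X)$ is standard Gaussian satisfies $\E\|X-F(X)\|^2\le2\Delta$.
\end{mylem}

This map is given by conditional distribution functions. It can therefore be applied measurably to conditional laws.

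\subsection{Comparison with Gaussian matrices}
Let $\Gamma,\tilde\Gamma$ be independent block diagonal matrices of the same shape as $B$, with independent standard Gaussian entries. Let $Y$ be another matrix of this shape, independent of them, with independent integrable entries, and let $T\subset\mathbb R^D$ be bounded. Symmetrization and Jensen's inequality \cite{LT} give
\begin{equation}\label{eq:sym}
\E\|Y-\E Y\|_T\le\sqrt{2\pi}\,\E\|Y\circ\Gamma\|_T .
\end{equation}
We also need a special case of a decoupling inequality.

\begin{mylem}[{\cite{DSUW}; see \cite[Lemma 2.3]{CDD}}]\label{lem:dec}
If the entries of $Y$ are centered and bounded by $K$, then, with an absolute constant $C$,
\[
\E\sup_{z\in T}\big|\|Yz\|^2-\E\|Yz\|^2\big|\le CK^2\,\E\sup_{z\in T}|\langle\Gamma z,\tilde\Gamma z\rangle| .
\]
\end{mylem}

\section{Main Results and Proofs}

\subsection{A lower bound in every basis}
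The operator norm of a matrix is at least the length of its longest row. For sparse vectors, logarithmically many rows can be used at once. The next result needs neither randomness nor the block structure.

\begin{mytheo}\label{thm:lower}
For every matrix $B$ with $D$ columns, every unitary $\Psi$ and every $1\le h\le k$,
\[
\|B\Psi\|_\Omega^2\ge\frac{1}{624}\cdot\frac{s}{G}\cdot\frac{\Lambda_h}{\min\{g,h\}} .
\]
In particular, if $g=1$ and $\delta_s\le1$, then $m\ge s\Lambda_k/(1248D)$.
\end{mytheo}

\begin{proof}
Assume $B\ne0$, and let $n=\min\{h,1+\lfloor\log_{25}(G/s)\rfloor\}$. Then $25^n\le25G/s$ and $h\le6n$. Let $A$ consist of the $n$ longest rows of $B\Psi$. Multiplication by $\Psi$ preserves row lengths, so $\|A\|_F^2=\Lambda_n\ge\Lambda_h/6$.

The columns of $A$ in one group form a matrix of rank at most $\min\{g,h\}$. Taking top singular vectors, we find unit vectors $x^i$ supported on $\cS_i$ such that $a_i=Ax^i$ satisfy
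\[
\sum_{i\le G}\|a_i\|^2\ge\frac{\Lambda_h}{6\min\{g,h\}} .
\]
The unit sphere of $\mathbb C^n$ has a $1/2$-net with at most $25^n$ points. Assign to each $i$ a net point $u$ with $\operatorname{Re}\langle a_i,u\rangle\ge\|a_i\|/2$. Divide the indices assigned to each point into as few batches of size at most $s$ as possible. There are at most $G/s+25^n\le26G/s$ batches, so one batch $J$ satisfies
\[
\sigma^2:=\sum_{i\in J}\|a_i\|^2\ge\frac{s}{26G}\sum_{i\le G}\|a_i\|^2 .
\]
The vector $x=\sigma^{-1}\sum_{i\in J}\|a_i\|x^i$ lies in $\Omega$. If $u$ is the net point of $J$, then $\|B\Psi x\|\ge\operatorname{Re}\langle Ax,u\rangle\ge\sigma/2$.
\end{proof}

\subsection{Two uniform inequalities}
Identify $\mathbb C^D$ with $\mathbb R^{2D}$, keeping the real and imaginary parts of a coordinate in the same group. Let $R$ be the real matrix of either $x\mapsto\operatorname{Re}\Psi x$ or $x\mapsto\operatorname{Im}\Psi x$, and let $R_l$ be its $l$-th block of $d$ rows. Each row of $R$ has length at most $\nu$ on each group. Put
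\[
T=R\Omega,\qquad\theta=s\nu^2\le D .
\]
Since $\sum_i\|x_{\cS_i}\|\le\sqrt s$ on $\Omega$, every $z\in T$ satisfies $\|z\|\le1$ and $\|z\|_\infty^2\le\theta$.

The constants in this subsection are absolute. In both proofs it suffices to take the supremum over a finite subset of $\Omega$, so maximizers can be chosen measurably.

\begin{mylem}\label{lem:gauss}
Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors and let $\cU$ be a finite set. For $a\le n$ and $u\in\cU$, let $X_{a,u}=P_{a,u}\gamma_a\in\mathbb R^{2D}$, where the matrices $P_{a,u}$ are deterministic. Suppose that $\E\|(X_{a,u})_{\cS_i}\|^2\le\sigma^2$ for all $a,u,i$, and put
\[
V=\sup_{x\in\Omega}\sum_{a}\max_{u}\E\langle X_{a,u},x\rangle^2 .
\]
Then
\[
\E\sup_{x\in\Omega}\Big(\sum_{a}\max_{u}\langle X_{a,u},x\rangle^2\Big)^{1/2}\lesssim\sqrt{V\log(2n|\cU|)}+\sigma\sqrt{sk}.
\]
\end{mylem}

\begin{proof}
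Doubling $\cU$, we may assume that each family $\{X_{a,u}\}_u$ is symmetric. Let $Z$ be the supremum, attained at $x$ and $(u_a)$, with $y_a=\langle X_{a,u_a},x\rangle\ge0$. For $0\le r\le\lceil\log_2(2\sqrt n)\rceil$, put
\[
A_r=\{a:\ 2^{-r}Z\le y_a<2^{1-r}Z\}.
\]
The indices outside these sets contribute at most $Z^2/4$ to $\sum_ay_a^2=Z^2$. Hence
\begin{equation}\label{eq:levels}
\sum_r4^{-r}|A_r|\le1,\qquad \frac38Z\le\sum_r2^{-r}\sum_{a\in A_r}y_a .
\end{equation}
Let $\Xi_r$ be the list, in a fixed order, of the triples $(r',a,u_a)$ with $r'\le r$ and $a\in A_{r'}$. Write $\ell=\log(2n|\cU|)$. By (E1) and \eqref{eq:levels},
\begin{equation}\label{eq:words}
\sum_r4^{-r}\Ent(\Xi_r)\lesssim\ell\sum_r4^{-r}\Big(1+\sum_{r'\le r}\E|A_{r'}|\Big)\lesssim\ell .
\end{equation}

Let $\cF_r$ be generated by $\Xi_r$ and by the vectors $\gamma_a$ with $a\in A_0\cup\dots\cup A_{r-1}$. These $\sigma$-fields increase. Given $\Xi_r=w$, the sets $A_0,\dots,A_r$ are fixed, and the law of $(\gamma_a)_{a\le n}$ has relative entropy $-\log\Pb\{\Xi_r=w\}$ with respect to the standard Gaussian law. By the chain rule, the law of $(\gamma_a)_{a\in A_r}$ given $\cF_r$ has expected relative entropy at most $\Ent(\Xi_r)$.

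Apply Lemma \ref{lem:T2} to this conditional law. We obtain a vector $(\gamma'_a)_{a\in A_r}$ that is standard Gaussian given $\cF_r$, is measurable with respect to all the later $\sigma$-fields, and satisfies
\[
\E\sum_{a\in A_r}\|\gamma_a-\gamma_a'\|^2\le2\Ent(\Xi_r).
\]
Put $M=\sum_r2^{-r}\sum_{a\in A_r}P_{a,u_a}\gamma'_a$. The sets $A_r$ are disjoint, so \eqref{eq:levels} and the Cauchy--Schwarz inequality give
\[
\frac38Z\le\sqrt V\Big(\sum_r4^{-r}\sum_{a\in A_r}\|\gamma_a-\gamma_a'\|^2\Big)^{1/2}+\sup_{x\in\Omega}\langle M,x\rangle .
\]
By \eqref{eq:words}, the first term has expectation $O(\sqrt{V\ell})$.

For each $i$, the vector $M_{\cS_i}$ is a sum of conditionally Gaussian martingale differences. The sum $\Sigma$ of their conditional covariances has trace at most $\sigma^2$, by \eqref{eq:levels}. For fixed $v$ we have $\E\exp(2\langle v,M_{\cS_i}\rangle-2v^\top\Sigma v)=1$, and therefore
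\[
\E e^{\langle v,M_{\cS_i}\rangle}\le\big(\E e^{2v^\top\Sigma v}\big)^{1/2}.
\]
Average this over an independent centered Gaussian $v$ with covariance $(8\sigma^2)^{-1}\mathrm{Id}$. Since $\det(\mathrm{Id}-\Sigma/(2\sigma^2))\ge1/2$, we get $\E\exp(\|M_{\cS_i}\|^2/(16\sigma^2))\le2$. Jensen's inequality now gives
\begin{align*}
\E\sup_{x\in\Omega}\langle M,x\rangle^2&=\E\max_{|J|=s}\sum_{i\in J}\|M_{\cS_i}\|^2\\
&\le16\sigma^2s\,\E\log\Big(\frac1s\sum_{i\le G}e^{\|M_{\cS_i}\|^2/(16\sigma^2)}\Big)\le16\sigma^2sk.\qedhere
\end{align*}
\end{proof}

The second inequality concerns random weights on the coordinates. For $\lambda=1$ and Bernoulli weights, it is a one-sided estimate for subsampled unitary matrices. That problem was studied in \cite{RV,HR}. According to \cite{CZJDL}, Burstein et al.\ have proved the RIP with $O(s\log(2s)\log(2eD/s))$ sampled rows when all entries have equal modulus; we do not use their result. What we mainly need is the case $\lambda\asymp\log D$, in which one logarithm disappears.

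The proof combines Maurey's empirical method and level sets, as in \cite{RV,HR}, with the use of (E3) familiar from \cite{XR}. The conditional copy is a device of Zhang and Yeung \cite{ZY}, and the telescoping sum was suggested by multilevel diversity coding \cite{YZ}.

\begin{mylem}\label{lem:weights}
Let $W_1,\dots,W_D$ be independent. Suppose that each is a sum of independent $[0,1]$-valued variables and has mean at most $\omega$. Then, for $1\le\lambda\le\log D$,
\[
\E\sup_{z\in T}\sum_{j\le D}W_jz_j^2\lesssim e^\lambda\omega+\frac{\theta k\log D}{\lambda}.
\]
\end{mylem}

\begin{proof}
Let $z=Rx$ be a maximizer. Given $x$, we draw independent observations $(i,v)$ as follows. Choose the group $i$ with probability $\pi_i=\|x_{\cS_i}\|/\sqrt s$, and let $v$ be $x_{\cS_i}/\|x_{\cS_i}\|$ plus a standard Gaussian vector supported on that group. With the remaining probability $\pi_0$, put $(i,v)=(0,0)$.

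Let $J_n$ be the mutual information between $x$ and $n$ observations. Apply (E2) with the law that gives mass $1/2$ to $(0,0)$, and otherwise picks a uniform group and a standard Gaussian vector on it. Since $\log(s\pi_i)\le s\pi_i$ and $\sum_{i\ge1}s\pi_i^2=1$,
\[
J_1\le\E\Big[\pi_0\log(2\pi_0)+\sum_{i\ge1}\pi_i\Big(\log(2G\pi_i)+\frac12\Big)\Big]\le\log\frac{2G}s+\frac32\le3k .
\]
From now on $n$ runs over $1,2,4,\dots$. Let $O,O'$ be two disjoint samples of $n$ observations, and put $I_n=\Inf(O;O')$. The samples are independent given $x$, so the chain rule gives $I_n=2J_n-J_{2n}$. Consequently
\begin{equation}\label{eq:telescope}
\sum_n\frac{I_n}{n}=2\sum_n\Big(\frac{J_n}{n}-\frac{J_{2n}}{2n}\Big)\le6k .
\end{equation}

Let $\hat z(O)$ be the average of $\sqrt s\,Rv$ over the sample $O$. Given $x$, the variable $\sqrt s(Rv)_j$ has mean $z_j$. It is the sum of a variable bounded by $\sqrt\theta$ and a conditionally centered Gaussian of variance at most $\theta$. Thus
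\[
\Pb\{|\hat z_j(O)-z_j|>t\}\le2e^{-nt^2/(4\theta)}.
\]
With $\alpha_n^2=324\,\theta\log D/n$, it follows that $\|\hat z(O)-z\|_\infty\le\alpha_n/3$ outside an event of probability $2D^{-8}$. The same holds for $O'$.

Using fresh randomness, draw $O''$ from the conditional law of $O'$ given $O$ alone. Then $(O,O'')$ has the law of $(O,O')$. Hence $\Inf(W;O'')\le I_n$ by data processing, and $\|\hat z(O'')-z\|_\infty\le\alpha_n$ outside an event of probability $6D^{-8}$. When the latter bound holds, the set $E=\{j:|\hat z_j(O'')|>2\alpha_n\}$ satisfies
\[
\{j:|z_j|>3\alpha_n\}\subset E\subset\{j:|z_j|>\alpha_n\}.
\]
By \eqref{eq:sums} and (E3),
\[
\lambda\,\E\sum_{j\in E}W_j\le I_n+e^\lambda\omega\,\E|E| .
\]
On the exceptional event, use $|E|\le D$, the Cauchy--Schwarz inequality and $(\E W_j^2)^{1/2}\le1+\omega$. We obtain
\begin{equation}\label{eq:onelevel}
\E\sum_jW_j\one_{\{|z_j|>3\alpha_n\}}\le\frac{I_n}{\lambda}+e^\lambda\omega\,\E\sum_j\one_{\{|z_j|>\alpha_n\}}+\frac{C(1+e^\lambda\omega)}{D^{3}} .
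\end{equation}
Since $|z_j|\le\alpha_1$, we have
\[
z_j^2\le18\sum_n\alpha_n^2\one_{\{|z_j|>3\alpha_n\}},\qquad\sum_n\alpha_n^2\one_{\{|z_j|>\alpha_n\}}\le2z_j^2 .
\]
Multiply \eqref{eq:onelevel} by $\alpha_n^2$ and sum over $n$. The first term contributes $O(\theta k\log D/\lambda)$ by \eqref{eq:telescope}. The second contributes at most $2e^\lambda\omega$. The third contributes $O(\theta+e^\lambda\omega)$, because $\theta\le D$.
\end{proof}

\subsection{The group-RIP for heavy-tailed block diagonal matrices}
We can now prove the converse of Theorem \ref{thm:lower}.

\begin{mytheo}\label{thm:upper}
Assume {\rm(A)} and {\rm(B)}, and let $\delta,\eta\in(0,1)$. There are $C$ and $D_0$, depending only on $p,\kappa,\varepsilon,\delta,\eta$, such that for $D\ge D_0$ and every fixed unitary $\Psi$, with probability at least $1-\eta$,
\[
\delta_s\le\delta+C\,\frac{s\nu^2}{m}(kd+S_k)\le\delta+3C\,\frac{s\nu^2}{m}\Lambda_k .
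\]
\end{mytheo}

\begin{proof}
Fix one of the two matrices $R$, and put $m_0=\theta kd$ and $Q=\lceil20/\eta\rceil$. Let $K$ be a large constant, to be chosen at the end, with $\kappa K^{-p}\le1/2$. The constants in $\lesssim$ do not depend on $K$ or $Q$. Let $t_0$ be the least number of the form $2^iK$, $i\ge0$, that is at least $(\log D)^{2/(p-2)}$. Put $t_1=d^{1/4+1/(2p)}$. For large $D$ we have $K<t_0<t_1$ and
\begin{equation}\label{eq:t1}
t_1^2\log^2D\le d,\qquad d\,t_1^{-p}=d^{-(p-2)/4},\qquad\log(2mL)\lesssim\log D .
\end{equation}
We split the entries of $B$ by modulus at $K$, $t_0$ and $t_1$, and center each part.

\smallskip
\emph{Step 1: entries of modulus at most $K$.}
Let $B_0$ be the centered part. Its entries are bounded by $2K$, and their variances are $1-O(K^{2-p})$ by \eqref{eq:tail}. In view of Lemma \ref{lem:dec}, we estimate the decoupled Gaussian chaos.

Let $\gamma_l\in\mathbb R^d$ and $\gamma_l'\in\mathbb R^m$ be independent standard Gaussian vectors. Apply Lemma \ref{lem:gauss} first to $R_l^\top\gamma_l$, and then to $R_l^\top\tilde\Gamma_l^\top u$ with $u$ in a $1/2$-net of the unit sphere of $\mathbb R^m$ of size at most $5^m$. In both cases $V\le1$ and we may take $\sigma^2=d\nu^2$. Hence
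\[
w:=\E\sup_{z\in T}\Big(\sum_l\langle\gamma_l,z_l\rangle^2\Big)^{1/2}\lesssim\sqrt{\log D}+\sqrt{m_0},\qquad
\E\|\tilde\Gamma\|_T\lesssim\sqrt m+\sqrt{m_0}.
\]
As in the proof of Chevet's inequality, we use
\[
\|yv^\top-y'v'^\top\|_F^2\le\big\|\|y\|v-\|y'\|v'\big\|^2+\big\|\|v\|y-\|v'\|y'\big\|^2 .
\]
Indeed, the right side minus the left side equals
\[
(\|y\|\|v\|-\|y'\|\|v'\|)^2+2(\|y\|\|y'\|-\langle y,y'\rangle)(\|v\|\|v'\|-\langle v,v'\rangle).
\]
Condition on $\tilde\Gamma$ and apply the Sudakov--Fernique inequality over the pairs $(y,z)$ with $z\in T$ and $y=\pm\tilde\Gamma z$. This gives
\begin{align*}
\E\sup_{z\in T}|\langle\Gamma z,\tilde\Gamma z\rangle|
&\le\E\sup_{(y,z)}\sum_l\big(\|y_l\|\langle\gamma_l,z_l\rangle+\|z_l\|\langle\gamma_l',y_l\rangle\big)\\
&\le w\,\E\|\tilde\Gamma\|_T+w\,\E\max_l\|\gamma_l'\| .
\end{align*}
In the last line we used the Cauchy--Schwarz inequality and the fact that, given $(\gamma'_l)$, the vectors $\tilde\Gamma_l^\top\gamma_l'$ have the joint law of the vectors $\|\gamma_l'\|\gamma_l$. Since $\E\max_l\|\gamma'_l\|\lesssim\sqrt m$, we conclude that
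\begin{multline}\label{eq:step1}
\E\sup_{z\in T}\big|\|B_0z\|^2-m\|z\|^2\big|\\
\lesssim K^{2-p}m+K^2(\sqrt{\log D}+\sqrt{m_0})(\sqrt m+\sqrt{m_0}).
\end{multline}

\smallskip
\emph{Step 2: entries of modulus in $(K,t_0]$.}
Fix $t=2^iK<t_0$, let $Y$ keep the entries of $B$ with modulus in $(t,2t]$, and put $q=\kappa t^{-p}$. By (B), both $qm$ and $qd$ are at least $\log D$. Let $N$ be the largest number of nonzero entries in a column of $Y$, and let $\rho$ be the largest row length of $Y$. By \eqref{eq:max},
\[
\E N\lesssim qm,\qquad\E\rho^2\lesssim t^2qd .
\]

Put $n_0=\lceil qm\rceil$. Let $\cU_*$ be a union of $1/2$-nets, each of size at most $5^{n_0}$, of the unit spheres of all $n_0$-dimensional coordinate subspaces of $\mathbb R^m$. For $n=n_0,2n_0,4n_0,\dots$ with $n<m$, let $\cU_n$ consist of the vectors with $n$ coordinates equal to $\pm n^{-1/2}$ and the others zero. If $y^*$ is the decreasing rearrangement of the moduli of $y\in\mathbb R^m$, then
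\begin{equation}\label{eq:rearr}
\|y\|^2\le\sum_{i\le n_0}(y_i^*)^2+\sum_nn(y_n^*)^2\le4\max_{u\in\cU_*}\langle u,y\rangle^2+\sum_n\max_{u\in\cU_n}\langle u,y\rangle^2 .
\end{equation}
There are $O(\log(e/q))$ families $\cU$ here. Each satisfies $\log(2L|\cU|)\lesssim n\log(e/q)$, where $n=n_0$ for $\cU_*$.

Condition on $Y$, and apply Lemma \ref{lem:gauss} to $X_{l,u}=R_l^\top(Y_l\circ\Gamma_l)^\top u$ for each family. The coordinates of $(Y_l\circ\Gamma_l)^\top u$ are independent, with variances $\sum_iu_i^2(Y_l)_{ij}^2$. We may therefore take $\sigma=\nu\rho$. Moreover, $V\le4t^2$ for $\cU_*$ and $V\le4t^2N/n$ for $\cU_n$. In every case
\[
\E V\cdot\log(2L|\cU|)\lesssim t^2qm\log(e/q).
\]
Using \eqref{eq:rearr} in each block, together with \eqref{eq:sym}, we find
\[
\E\|Y-\E Y\|_T\lesssim t\sqrt q\,\log^{3/2}(e/q)(\sqrt m+\sqrt{m_0})\lesssim t^{-(p-2)/4}(\sqrt m+\sqrt{m_0}).
\]
The sum of these bounds over $t$ is at most a constant times
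\begin{equation}\label{eq:step2}
K^{-(p-2)/4}(\sqrt m+\sqrt{m_0}).
\end{equation}

\smallskip
\emph{Step 3: entries of modulus in $(t_0,t_1]$.}
Let $Y$ keep these entries, and let $\rho$ again be its largest row length. By \eqref{eq:max} and \eqref{eq:t1}, $\E\rho^2\le2d+t_1^2\log(mL)\lesssim d$. Given $Y$, apply Lemma \ref{lem:gauss} to the $mL$ rows of $(Y\circ\Gamma)R$, with $|\cU|=1$. Here
\[
\sigma=\nu\rho,\qquad V=\sup_{z\in T}\sum_{r,j}Y_{rj}^2z_j^2 .
\]
Lemma \ref{lem:weights}, with $W_j=t_1^{-2}\sum_rY_{rj}^2$ and $\lambda=1$, gives $\E V\lesssim mt_0^{2-p}+t_1^2\theta k\log D$. Since $t_0^{2-p}\le\log^{-2}D$, it follows from \eqref{eq:sym} and \eqref{eq:t1} that
\begin{equation}\label{eq:step3}
\E\|Y-\E Y\|_T\lesssim\sqrt{m/\log D}+\sqrt{m_0}.
\end{equation}

\smallskip
\emph{Step 4: entries of modulus greater than $t_1$.}
Let $Y$ keep these entries. By \eqref{eq:tail} and \eqref{eq:t1}, $\|\E Y\|_T\lesssim\sqrt{md}\,t_1^{1-p}=o(\sqrt m)$. The probability that some row of $Y$ has at least $r_0$ nonzero entries is at most $mL(\kappa d^{-(p-2)/4})^{r_0}$. By (B), this is $o(1)$ for a suitable $r_0=r_0(p,\varepsilon)$. Outside this event,
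\begin{equation}\label{eq:sparse}
\|Yz\|^2\le r_0\sum_{r,j}Y_{rj}^2z_j^2\qquad\text{for all }z .
\end{equation}

Let $b$ be the least number $t\ge t_1$ such that the expected number of entries of modulus greater than $t$ is at most $Qk$. With probability at least $1-1/Q$, at most $Q^2k$ entries have modulus greater than $b$. For $z\in T$, they then contribute at most $Q^2\theta S_k$ to the sum in \eqref{eq:sparse}.

If $b=t_1$, no entries remain. Otherwise, the expected number of entries of modulus at least $b$ is at least $Qk$. By \eqref{eq:sums}, we then have $kb^2\le S_k$ with probability at least $1-4/Q$. Apply Lemma \ref{lem:weights} with
\[
W_j=b^{-2}\sum_rY_{rj}^2\one_{\{|Y_{rj}|\le b\}},\qquad\lambda=c_0\log D,\qquad c_0=\min\{1,\varepsilon(p-2)/8\}.
\]
As $b^2\,\E W_j\lesssim mt_1^{2-p}\le mD^{-2c_0}$, we get
\[
\E\sup_{z\in T}\sum_{r,j}Y_{rj}^2\one_{\{|Y_{rj}|\le b\}}z_j^2\lesssim mD^{-c_0}+\theta kb^2 .
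\]
Markov's inequality and \eqref{eq:sparse} show that, with probability at least $1-6/Q-o(1)$,
\begin{equation}\label{eq:step4}
\|Y-\E Y\|_T\lesssim o(\sqrt m)+Q\sqrt{\theta S_k}.
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
Put $\tau=\delta/10$ and $m_1=m_0+\theta S_k$. Apply Markov's inequality, with the factor $Q$, to \eqref{eq:step1} and to the sum of \eqref{eq:step2} and \eqref{eq:step3}. Choose first $K$ and then $D_0$ large, and recall that $\log D=o(m)$. By \eqref{eq:step4} and the arithmetic--geometric mean inequality, with probability at least $1-8/Q-o(1)$,
\[
\sup_{z\in T}\big|\|B_0z\|^2-m\|z\|^2\big|\le\tau^2m+C_1m_1,\qquad\|B-B_0\|_T^2\le\tau^2m+C_1m_1 .
\]
Here $C_1$ depends only on $p,\kappa,\varepsilon,\delta,\eta$. Since
\[
\big|\|Bz\|^2-\|B_0z\|^2\big|\le\tau\|B_0z\|^2+(1+\tau^{-1})\|(B-B_0)z\|^2,
\]
we obtain $\sup_{z\in T}|\|Bz\|^2-m\|z\|^2|\le5\tau m+C_2m_1$.

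The matrix $B$ is real, so adding these bounds for the two choices of $R$ proves the first inequality of the theorem. The second follows from Lemma \ref{lem:rows}. The total failure probability is at most $16/Q+o(1)\le\eta$.
\end{proof}

\subsection{Sharp thresholds}
In this subsection $\delta,\eta\in(0,1)$ are fixed and $D\ge D_0$. All constants, including $D_0$, may depend on $p,\kappa,\varepsilon,\beta,\delta,\eta$. We begin with the analogue of Seginer's theorem.

\begin{mycor}\label{cor:flat}
Assume {\rm(A)} and {\rm(B)}, let $g=1$, and let $\Psi$ be $\beta$-flat. With probability at least $1-\eta$, we have $\|B\Psi\|_\Omega^2\asymp m+s\Lambda_k/D$ and
\[
m\ge C\frac sD\Lambda_k\quad\Longrightarrow\quad\delta_s\le\delta\quad\Longrightarrow\quad m\ge c\frac sD\Lambda_k .
\]
\end{mycor}

\begin{proof}
Use Theorem \ref{thm:lower}, and Theorem \ref{thm:upper} with $\delta/2$ and $\eta/2$. In addition, averaging over the standard basis vectors gives $\|B\Psi\|_\Omega^2\ge\|B\|_F^2/D\ge m/2$ on the event of Lemma \ref{lem:rows}.
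\end{proof}

For power tails the criterion becomes explicit.

\begin{mycor}\label{cor:power}
Assume {\rm(A)} and {\rm(B)}, let all groups have size $g$, and put
\[
m_*=\frac{sg}{L}+\frac{(sg)^{p/(p-2)}}{D}.
\]
\begin{itemize}
\item[(i)] If $\Psi$ is $\beta$-flat and $m\ge Ckm_*$, then $\Pb\{\delta_s\le\delta\}\ge1-\eta$.
\item[(ii)] Suppose that every entry also satisfies $\Pb\{|\xi|>t\}\ge t^{-p}/\kappa$ for $t\ge1$. If $m\le cm_*$, or if $g=1$ and $m\le ckm_*$, then with probability at least $1-\eta$ we have $\delta_s>1$ for all unitary $\Psi$ simultaneously.
\end{itemize}
\end{mycor}

\begin{proof}
For $1\le h\le k$, write
\[
F(h)=\frac{sgh}{mL}+sg\Big(\frac{h}{mD}\Big)^{1-2/p}.
\]
This quantity tends to $0$ as $m/(hm_*)\to\infty$, and to $\infty$ as $m/(hm_*)\to0$.

(i) Put $b=(mD/k)^{1/p}$. By \eqref{eq:tail},
\begin{equation}\label{eq:Sk}
\E S_k\le kb^2+\sum_{\xi}\E\xi^2\one_{\{|\xi|>b\}}\lesssim k(mD/k)^{2/p}.
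\end{equation}
Since $s\nu^2\le\beta^2sg/D$, Markov's inequality and Theorem \ref{thm:upper} give $\delta_s\le\delta/2+C'F(k)$ with probability at least $1-\eta$.

(ii) Take $h=k$ if $g=1$, and $h=1$ otherwise. Let $Q=8/\eta$ and $b=(mD/(\kappa Qh))^{1/p}$, which is at least $1$ for large $D$. The expected number of entries of modulus greater than $b$ is at least $Qh$. By \eqref{eq:sums} and Lemma \ref{lem:rows}, we have $\Lambda_h\ge h\max\{d/2,b^2\}$ with probability at least $1-\eta$. On this event, Theorem \ref{thm:lower} gives $1+\delta_s\ge c'F(h)$ for every $\Psi$.
\end{proof}

Recall that a centered variable is $\varphi$-sub-Gaussian with norm at most $\tau$ if $\E e^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all real $\lambda$, where $\varphi$ is an Orlicz $N$-function. When $\mu<1$ we have $d\nu^2=\mu^2$, so the next condition can be compared directly with \eqref{eq:CDD}.

\begin{mycor}
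Let the entries of $B$ be independent, centered, of variance one, and $\varphi$-sub-Gaussian with norm at most $\tau$. Let $d\ge D^\varepsilon$ and $\log^4D\le m\le D^{1/\varepsilon}$. For every fixed unitary $\Psi$, the condition
\[
m\ge C\,s\,d\nu^2\log(eG/s)
\]
implies $\Pb\{\delta_s\le\delta\}\ge1-\eta$. Here $C$ and $D_0$ depend only on $\varphi,\tau,\varepsilon,\delta,\eta$.
\end{mycor}

\begin{proof}
Taking $\lambda=\pm1$ gives $\Pb\{|\xi|>t\}\le2e^{\varphi(\tau)-t}$, so (A) holds for every $p$ with a suitable $\kappa$. Take $p=\max\{6,2(1+\varepsilon)/\varepsilon^2\}$. Then (B) holds and $(mD)^{2/p}\le d$. Hence $\E S_k\lesssim kd$ by \eqref{eq:Sk}, and we conclude by Markov's inequality and Theorem \ref{thm:upper}.
\end{proof}

For flat bases and $g=1$ this condition is $mL\gtrsim s\log(eD/s)$. It is optimal by Theorem \ref{thm:lower} and Lemma \ref{lem:rows}.

\subsection{Two counterexamples}
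We finally show that the longest rows need not control $\delta_s$ without our assumptions. Let $H_n$ be the normalized Walsh--Hadamard matrix of order $n$, and let $g=1$.

\begin{myex}[Theorem \ref{thm:upper} fails for $p=2$]
Let $D$ be a power of $16$, and take $L=1$, $\Psi=H_D$, $s=D^{1/4}$ and $m=\lfloor c\sqrt D\log^2D\rfloor$. Let each entry equal $\pm D^{5/8}$ with probability $D^{-5/4}/2$ for each sign, and $0$ otherwise. It has variance one, so its tail is at most $t^{-2}$.

With probability at least $1-mD^{-3/4}$, no row has three nonzero entries. In that case $s\nu^2\Lambda_k\le2k\sqrt D=o(m)$.

On the other hand, the columns of $B$ are nonzero independently, with a common probability at most $cs\log^2D/D$. B\l asiok et al.\ \cite[Theorem 3.1]{BLLMR} proved the following for powers of two $s,D$ with $\min\{s,D/s\}\ge(\log_2D)^{12}$. If the rows of $H_D$ are kept independently with probability at most $c's\log s\log(D/s)/D$, then with probability $1-o(1)$ they annihilate a nonzero $s$-sparse vector. For small $c$, it follows that $\delta_s\ge1$ with probability $1-o(1)$.
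\end{myex}

\begin{myex}[Theorem \ref{thm:upper} fails for narrow blocks]
Fix $p>2$ and put $a=3+4/(p-2)$. Let $D$ and $m=d$ be powers of two with $\log^aD\le d\le2\log^aD$. Take $\Psi=H_L\otimes H_d$ and $s=L$. Let the entries be symmetric, with modulus $d$ with probability $d^{-p}$ and modulus $\sigma$ otherwise, where $\sigma\le1$ makes the variance one. Then (A) holds with $\kappa=1$, and $m$ is in the range required by (B).

Put $r=\log D/\log d$. A given row has at least $2r$ entries of modulus $d$ with probability at most $d^{2r(1-p)}\le D^{-2}$. There are $D$ rows, so with probability $1-o(1)$,
\[
s\nu^2\Lambda_k/m=\Lambda_k/d^2\lesssim kr\lesssim\log D .
\]
With probability at least $D^{-1/2}/2$, a given row of a block begins with $\lfloor r/(4p)\rfloor$ entries equal to $+d$ and has no other entry of modulus $d$. Hence, with probability $1-o(1)$, some block $l$ contains such a row. The unit vector $z=e_l\otimes d^{-1/2}(1,\dots,1)$ is $s$-sparse in the basis $\Psi$, and $\|Bz\|^2\gtrsim r^2d$. Therefore $\delta_s\gtrsim(\log D/\log\log D)^2$, which is not $O(\log D)$.
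\end{myex}

\end{document}
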